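# Streaming Weak Submodularity with Few Random Bits: How Well Must the Stream Be Shuffled?

Claude

*Autonomous unpublished manuscript*

## Abstract

Elenberg, Dimakis, Feldman and Karbasi (2017) showed that a weakly submodular function can be maximized within a constant factor in a uniformly random stream, and that this is impossible in a worst case stream. We determine how much randomness the order must contain. For selecting $k$ out of $N$ elements with polynomially sublinear memory, $\Theta(k+\log\log N)$ bits are necessary and sufficient. More precisely, once $b$ exceeds a constant multiple of $\log\log N$, the best approximation ratio attainable with an order generated from $b$ random bits is $\Theta(\min\{1,b/k\})$. The impossibility result holds for every submodularity ratio $\gamma<1$, any constant number of passes, and unlimited private randomness. The matching algorithm makes one pass over an explicit pseudorandom order. We also show that speed requires randomness: even with unlimited memory, a deterministic constant factor approximation needs $\Omega(Nk/\log^2N)$ function evaluations, nearly as many as the greedy algorithm.

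## 1 Introduction

Suppose that we can evaluate a monotone set function $f$ on $N$ elements, and want $k$ elements of large joint value. The elements arrive in a stream that is too long to store. If $f$ is submodular, a constant approximation ratio is attainable in every arrival order [Badanidiyuru et al., 2014]. Objectives such as goodness of fit in sparse regression are only *weakly* submodular, and for this class the order is decisive. Elenberg et al. [2017] proved that their algorithm STREAK has a constant ratio in a uniformly random order, while no algorithm with $o(N)$ memory has one in a worst case order.

The randomness of the order is therefore a computational resource. A uniform order has $\Theta(N\log N)$ bits of entropy, more than a streaming algorithm can store. A practical stream is more likely to be ordered by a hash function with a short seed, or by permuting a few shards of the data. Neither theorem of Elenberg et al. covers such orders.

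We determine the tradeoff between their two endpoints. Let $R(b)$ be the best ratio for $\gamma$-weakly submodular functions, over all ways of generating the order from $b$ random bits and all algorithms that make $p$ passes and store $s$ elements.

**Theorem 1.1.** *Fix $\gamma\in(0,1)$, $\delta\in(0,1/2]$ and $p\ge1$. There is a constant $C$ such that, for $k\ge2$, $N\ge k^C$ and $N^\delta\le s\le N^{1-\delta}$,*

$$
R(b)=\begin{cases}\Theta(1/k)&\text{if } b\le\frac12\log\log N,\\[2pt] \Theta(\min\{1,\,b/k\})&\text{if } b\ge C\log\log N.\end{cases}
$$

Thus, after an initial cost of $\Theta(\log\log N)$ bits, each random bit is worth a constant number of solution elements. Our contributions are the following.

- **An impossibility result for every order distribution of low entropy.** It holds for $\gamma$ arbitrarily close to $1$, even if the algorithm knows the order in advance and has unlimited coins.
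- **A matching one pass algorithm.** It attains ratio $\Omega(\gamma)$ on an explicit order with an $O(k+\log\log N)$-bit seed, and it does not need to know $\gamma$.
- **A nearly tight bound on deterministic query complexity.** Without randomness, no algorithm with a constant ratio saves more than an $O(\log^2N)$ factor over the $Nk$ evaluations of greedy.

The algorithm needs less randomness than one might expect. The analysis of STREAK uses the uniformly random relative order of the $k$ optimal elements, which alone costs $\Theta(k\log k)$ bits. When $\log\log N=O(k)$, our distribution contains only $2^{O(k)}$ orders, so almost all of the $k!$ relative orders never occur.

## 2 Related Work

Das and Kempe [2011] proved that greedy has ratio $1-e^{-\gamma}$ for weakly submodular functions. Khanna et al. [2017] approached this ratio with a linear number of evaluations by random sampling. Our hard instances descend from the function $\min\{2u+1,2v\}$ of Elenberg et al. [2017], and we reuse their way of guessing a threshold. Smooth concave functions of element counts were used by Zhang et al. [2026] to obtain bad instances for matroid greedy with $\gamma$ near $1$. Hiding each term of a minimum behind the preceding one follows an idea of Nemirovski [1994].

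Kesselheim et al. [2015] asked how much entropy an arrival order needs in the secretary problem, and found the answer $\Theta(\log\log N)$. Our $\log\log N$ term is in the spirit of their result. To our knowledge, the question has not been studied for weakly submodular maximization.

Agrawal et al. [2019] and Liu et al. [2021] analyze submodular maximization in random order by assigning elements to random windows. From them we take the observation that failing to find an element in earlier windows only makes later windows more likely. Our rule for storing elements adapts the reweighting method of Clarkson [1995], which Assadi et al. [2019] used for streaming linear programming. Our pseudorandomness argument is truncated inclusion–exclusion, as in Brun's sieve and in Even et al. [1998].

For submodular functions, a linear number of deterministic queries gives a constant ratio [Kuhnle, 2021]. The closest deterministic lower bound we know is $\Omega(N^{4/3})$ queries, at $k=\lfloor N^{2/3}\rfloor$, for attaining the exact ratio $1-1/e$ [arXiv:2612.21633]. That proof also answers queries in batches. Our bound applies to every constant ratio, and uses the subcube merging process from bootstrap percolation [Balogh and Bollobás, 2006].

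## 3 Preliminaries

The ground set is $\mathcal N=\{1,\dots,N\}$, and $f$ is nonnegative and monotone. We write $f(S\mid L)=f(S\cup L)-f(L)$, and $OPT$ denotes a best set of size at most $k$. The symbol $\log$ is the binary logarithm.

**Definition 3.1 (Weak Submodularity).** The function $f$ is $\gamma$-weakly submodular if $\sum_{e\in S\setminus L}f(e\mid L)\ge\gamma f(S\mid L)$ for all sets $S,L$.

Our hard functions satisfy this inequality for all sets. Our algorithm needs it only for $|S|,|L|\le k$.

**Definition 3.2 (Shuffle).** A shuffle is a distribution over sequences of $p$ orders of $\mathcal N$, one for each pass. It has a $b$-bit seed if it is the image of the uniform distribution on $\{0,1\}^b$.

The objective may depend on the shuffle, but not on its outcome. An algorithm with memory $s$ holds at most $s$ elements at a time, and may evaluate or return only sets of elements that it holds. It is told the seed and may toss private coins. Its ratio is the infimum of $\mathbb E[f(S)]/f(OPT)$ over objectives, where $S$ is its output.

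We use the following construction.

**Fact 3.3** [Naor and Naor, 1993; Alon et al., 1992]. *One can explicitly generate $n$ bits from $O(d+\log(1/\varepsilon)+\log\log n)$ uniform bits so that any $d$ of them are within statistical distance $\varepsilon$ of uniform.*

Complete proofs of the statements below appear in the Appendix.

## 4 Impossibility Results

We build hard functions from two smooth versions of the minimum. Throughout this section $\lambda\ge2$.

**Lemma 4.1.** *Let $\varphi_j(S)=c_j+\sum_{e\in S}c_{j,e}$ for $1\le j\le\mu$, with all $c_{j,e}\in[0,2]$. Then*

$$G(S)=-\lambda\ln\sum_j \exp(-\varphi_j(S)/\lambda)$$

*is monotone and satisfies Definition 3.1 with $\gamma=1-1/\lambda$. Its marginals are at most $\max c_{j,e}$, and $\min_j\varphi_j-\lambda\ln\mu\le G\le\min_j\varphi_j$.*

The second version ignores its larger argument completely when the arguments are far apart. Define

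$$\Phi(x,y)=\min\{x,y\}-\frac{\max\{0,\lambda-|x-y|\}^2}{4\lambda}.$$

**Lemma 4.2.** *Let $g,g'$ be $\gamma'$-weakly submodular functions that depend on disjoint sets of elements and have marginals in $[0,1]$. Then $\Phi(g,g')$ has marginals in $[0,1]$ and satisfies Definition 3.1 with $\gamma=(1-1/\lambda)\gamma'$.*

### 4.1 Orders with little randomness

Fix $Z\subseteq\mathcal N$ of even size $n$. Cut each pass into two *phases* immediately after half of $Z$ has arrived. Call the set of elements of $Z$ arriving in a phase a *half*. The number of possible halves limits every algorithm.

**Proposition 4.3.** *Fix $\gamma\in(0,1)$ and $p$. Suppose that, with probability at least $1-\eta$, all halves belong to a fixed family $\mathcal X$ of $\mu\ge2$ subsets of $Z$ of size $n/2$. Then every algorithm with memory $s$ has ratio at most*

$$\eta+O\!\left(\frac{\log\mu}{k}+\frac{ks}{n}\right).$$

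The proof uses the function

$$g(S)=-\lambda\ln\Big(\frac1\mu\sum_{X\in\mathcal X}\exp(-|S\setminus X|/\lambda)\Big).\tag{1}$$

It is at most $\lambda\ln\mu$ on any subset of a half, yet it is $\Omega(|S|)$ on a random set. We hide $2p$ random classes of elements in $Z$. Each class looks like dummy elements until the preceding class has large value under $g$, so the algorithm uncovers only one class per phase.

For example, permuting $B$ internally fixed shards creates at most $B2^{B+1}$ halves. The ratio is then $O(B/k+ks/N)$. For general shuffles, two choices of $Z$ give the following theorem.

**Theorem 4.4.** *In the setting of Theorem 1.1, $R(b)=O((b+1)/k)$ for every $b$, and $R(b)=O(1/k)$ for $b\le\frac12\log\log N$. Moreover, for fixed $\alpha>0$ and large enough $k$, every shuffle that permits ratio $\alpha$ has Shannon entropy $\Omega(k+\log\log N)$.*

### 4.2 Algorithms with no randomness

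An algorithm with random access to the data could try to replace the shuffle by an adaptively chosen order. The next theorem shows that it would lose nearly all of the speed of STREAK.

**Theorem 4.5.** *For all $\gamma,\alpha\in(0,1)$ there is a constant $C$ such that, if $k\ge C\ln N$ and $N\ge Ck$, every deterministic algorithm with ratio $\alpha$ for $\gamma$-weakly submodular functions makes at least $Nk/(C\ln^2N)$ evaluations. This holds with unlimited memory and with queries to sets of any size.*

## 5 Streaming Algorithms

We may assume $f(\varnothing)=0$, since a guarantee for $f-f(\varnothing)$ implies the same guarantee for $f$. Let $r$ and $t=2^J\le k$ be powers of two. The parameter $r$ controls the memory, and the target ratio is $\Omega(\gamma t/k)$. Put

$$T=16rt^2,\qquad \Lambda=\log(16r),\qquad D=90t\Lambda^2.$$

**The shuffle.** Each element $e$ receives a *slot* $x_e\in\{1,\dots,T\}$. The $N\log T$ binary digits of the numbers $x_e-1$ are generated by Fact 3.3 with $d=2D$ and $\varepsilon=2^{-3D}$. Elements arrive by slot, with ties broken by index. The seed has $O(t\log^2(2r)+\log\log N)$ bits, and the algorithm uses it only to recognize the slots.

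### 5.1 Algorithm with a given threshold

Let $\tau>0$ be a threshold. Selecting an element on arrival makes the solution depend on its exact slot, which uses up $\log T$ random bits. We therefore delay selections. An element with gain about $2^j\tau$ is selected from a past window whose length is a $4^{-j}/(16r)$ fraction of all slots. This uses only $\Lambda+2j$ bits, which its gain pays for.

For $0\le j\le J$, let $n_j=4^{J-j}$ and $w_j=n_j/T=4^{-j}/(16r)$. For $j<J$ and $i\ge2n_j$, define

$$a_j(i)=(\lfloor i/n_j\rfloor-2)\,n_j,\qquad W_j(i)=\{a_j(i)+1,\dots,a_j(i)+n_j\}.$$

Also set $W_J(i)=\{i\}$. We call $j$ the *tier* of the window $W_j(i)$.

A delayed selection is possible only if the element was stored. We store elements at rates that grow when they repeatedly appear useful. Let $S_i$ be the solution after step $i$. Every element, whether or not it has arrived, has a *level* $\ell_i(e)$. Initially $\ell_0(e)=0$. Afterwards, $\ell_i(e)$ is the maximum of $\ell_{i-1}(e)$ and the numbers

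$$\min\{r,\ \ell_{a_j(i)}(e)+1\}\quad\text{over all } j<J \text{ with } i\ge2n_j \text{ and } f(e\mid S_i)\ge2^j\tau.$$

The sets $S_i$ are nested, so the past levels of an arriving element can be computed with $O(t)$ evaluations.

Let $\rho_0=0$ and $\rho_l=N^{l/r-1}$ for $1\le l\le r$. Each element has a private uniform coin $h_e\in(0,1]$, tossed on arrival. For $j<J$, the pair $(e,j)$ is *eligible* at step $i$ if $i\ge 2n_j$ and $h_e\le\rho_l$ for $l=\ell_{a_j(i)}(e)$.

> **Algorithm 1: DELAYED THRESHOLD$(f,t,r,\tau)$**
>
> Start with $S=\varnothing$. For $i=1,\dots,T$:
>
> 1. For each arriving element $e$ of slot $i$: if $f(e\mid S)\ge t\tau$, return $S\cup\{e\}$. Otherwise, store $e$ if $h_e\le\rho_{\ell_{i-1}(e)}$.
> 2. While an eligible pair $(e,j)$ has $x_e\in W_j(i)$ and $f(e\mid S)\ge2^j\tau$: take the lexicographically first such pair, add $e$ to $S$, and return $S$ if $f(S)\ge t\tau$.
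> 3. Set $S_i=S$.
>
> Return $S$.

Levels never decrease, so every element needed in line 2 has been stored. Each selection gains at least $\tau$, so $|S|\le t\le k$. We say that the algorithm *succeeds* if its output has value at least $t\tau$.

**Theorem 5.1.** *If $0<\tau\le\gamma f(OPT)/(80k)$, then with probability at least $1/64$ Algorithm 1 succeeds and stores at most $s_0=O(r^3t^6N^{1/r}\log N)$ elements.*

*Proof.* Fix the coins $h$ and view the algorithm as a decision tree on $x$. It asks questions of the form "is $x_e\in W_j(i)$?". For line 1, it asks the tier $J$ question about each element of gain at least $t\tau$, in index order. For line 2, it goes through the eligible pairs of sufficient gain in lexicographic order, and restarts after each selection. Repeated questions are skipped. Every positive answer adds its element to $S$.

A *cell* $(e,y)$ is *opened* by the first question about $e$ whose window contains $y$. Its *rank* is the tier of that question. Let

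$$A=\frac1T\sum_{\text{opened cells}}2^{\text{rank}}.$$

A leaf is *good* if the algorithm succeeds there and $A\le32t$. The theorem is the combination of the next three lemmata. ∎

**Lemma 5.2.** *For every $h$, independent uniform slots lead to a good leaf with probability at least $1/16$.*

**Lemma 5.3.** *For every $h$, replacing uniform slots by those of our shuffle decreases this probability by at most $1/32$.*

**Lemma 5.4.** *With probability at least $1/2$ over $h$, every execution ending at a good leaf stores at most $s_0$ elements.*

### 5.2 Algorithm without a given threshold

We remove $\tau$ as in Badanidiyuru et al. [2014] and Elenberg et al. [2017]. Keep the best singleton seen so far, and let $m$ be its value. Before processing an element, update $m$ and maintain one instance of Algorithm 1 for each positive $\tau\in[m/t,m]$ that is an integer power of two. A new instance starts in the current slot with all earlier solutions empty. An instance that tries to store more than $s_0$ elements is halted. At the end, return the best of the singleton and the outputs of the instances.

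**Theorem 5.5.** *This one pass algorithm has ratio at least $2^{-14}\gamma t/k$ and stores $O(r^3t^7N^{1/r}\log N)$ elements. Its shuffle has a seed of $O(t\log^2(2r)+\log\log N)$ bits.*

A constant $r$ gives the positive part of Theorem 1.1. Taking $r=\Theta(\log N)$ instead gives memory polynomial in $t$ and $\log N$, with a seed of $O(t(\log\log N)^2)$ bits.

## 6 Conclusions

Streaming weakly submodular maximization requires $\Theta(k+\log\log N)$ bits of randomness in the arrival order. Neither private coins nor a constant number of extra passes can replace them, and a standard hash function supplies them.

Several questions remain. With memory polynomial in $k$ and $\log N$, our bounds on the seed differ by a factor of $O((\log\log N)^2)$. Our algorithm reaches $\Omega(\gamma)$ with an unoptimized constant, and we do not know whether a seed of the same order permits the full greedy ratio. Finally, the algorithm uses private coins and up to $O(k\log k)$ evaluations on each arrival. It would be useful to combine its seed length with the speed of STREAK.

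## A Appendix

### A.1 Proof of Lemma 4.1

Fix $L$, and draw $j$ with probability proportional to $\exp(-\varphi_j(L)/\lambda)$. For $S$ disjoint from $L$, Jensen's inequality gives

$$G(S\mid L)=-\lambda\ln\mathbb E\exp\Big(-\sum_{e\in S}c_{j,e}/\lambda\Big)\le\sum_{e\in S}\mathbb E[c_{j,e}].$$

For a single element, the inequalities $-\ln z\ge1-z$ and $1-\exp(-z)\ge z-z^2/2$ give

$$G(e\mid L)\ge\lambda\,\mathbb E[1-\exp(-c_{j,e}/\lambda)]\ge(1-1/\lambda)\,\mathbb E[c_{j,e}].$$

These prove the claims about marginals. The bounds on $G$ follow by comparing the sum with its largest term. ∎

### A.2 Proof of Lemma 4.2

We have $\Phi(x,y)=(x+y)/2-\omega(x-y)$, where $\omega'(z)$ is $z/(2\lambda)$ clipped to $[-1/2,1/2]$. Thus $\Phi$ is concave. Its partial derivatives lie in $[0,1]$, sum to $1$, and are $1/(2\lambda)$-Lipschitz in each argument. Each element affects only one argument, so the marginals of $F=\Phi(g,g')$ lie in $[0,1]$.

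Fix disjoint $L,S$, and put $x=g(L)$ and $y=g'(L)$. Let

$$d_1=\sum_{e\in S}g(e\mid L),\qquad d_2=\sum_{e\in S}g'(e\mid L),$$

and assume by symmetry that $d_2\ge d_1$. Define $\psi_1(z)=\Phi(x+z,y)-\Phi(x,y)$ and $\psi_2(z)=\Phi(x,y+z)-\Phi(x,y)$. Weak submodularity gives $F(L\cup S)\le\Phi(x+d_1/\gamma',y+d_2/\gamma')$. Hence, by concavity,

$$\gamma'F(S\mid L)\le\Phi(x+d_1,y+d_2)-\Phi(x,y)=d_1+\psi_2(d_2-d_1).\tag{2}$$

Let $\sigma_i=\psi_i'(1)$, so that $\sigma_1+\sigma_2\ge1-1/\lambda$. Since $\psi_1(z)\ge\sigma_1z$ on $[0,1]$, the elements affecting $g$ contribute at least $\sigma_1d_1$ to $\sum_{e\in S}F(e\mid L)$.

For the other elements, let $\chi(z)=\psi_2(z)-\sigma_2z$. This concave function vanishes at $0$ and is maximized at $1$. Therefore $\bar\chi(z)=\chi(\min\{z,1\})$ is nondecreasing, subadditive and at least $\chi$. It follows that

$$\sum_{e\in S}\psi_2(g'(e\mid L))\ge\sigma_2d_2+\bar\chi(d_2)\ge\sigma_2d_2+\chi(d_2-d_1)=\sigma_2d_1+\psi_2(d_2-d_1).$$

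In total, $\sum_{e\in S}F(e\mid L)\ge(1-1/\lambda)d_1+\psi_2(d_2-d_1)$. Comparing with (2) proves the lemma. ∎

### A.3 Proof of Proposition 4.3

Let $m=2p$ and $\kappa=\lfloor k/m\rfloor$. Choose a constant $\lambda\ge2$ with $(1-1/\lambda)^m\ge\gamma$, and set $\Delta=\lambda(1+\ln\mu)$. We may assume $\kappa\ge16m\lambda$ and $n\ge2k$, since otherwise the claimed bound is trivial.

**The instance.** Choose uniformly random disjoint sets $C_1,\dots,C_m\subseteq Z$ of size $\kappa$. With $g$ as in (1), let $g_i(S)=g(S\cap C_i)$ and define

$$f_m=g_m,\qquad f_i=\Phi(g_i,\ \Delta+f_{i+1})\quad(i<m),\qquad f=f_1.$$

Since $\Delta\ge\lambda$, every $f_i$ vanishes at $\varnothing$. By Lemmata 4.1 and 4.2, every $f_i$ is nonnegative, monotone and $\gamma$-weakly submodular.

**The optimum is large.** Exponential moments of a sample sum without replacement are at most those with replacement [Hoeffding, 1963]. Each $X\in\mathcal X$ contains half of $Z$, so

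$$\mathbb E\exp(-g(C_i)/\lambda)\le\Big(\frac{1+\exp(-1/\lambda)}2\Big)^{\kappa}\le\exp(-\kappa/(4\lambda)).$$

Summing over $i$ and applying Jensen's inequality gives $\mathbb E\min_i g(C_i)\ge\kappa/4-\lambda\ln m$. Also $\Phi\ge\min-\lambda/4$. The union of the classes is feasible, and hence

$$\mathbb E f(OPT)\ge\kappa/4-\lambda\ln m-m\lambda/4\ge\kappa/8.\tag{3}$$

**The output is small.** Fix the algorithm's coins and an outcome of the shuffle whose halves lie in $\mathcal X$. Let $f^{(i)}$ be obtained from the definition of $f$ by replacing $f_i$ with $g_i$. It depends only on $C_1,\dots,C_i$.

Consider an auxiliary execution in which queries of phase $i$ are answered by $f^{(i)}$. If the answers are inconsistent, let the algorithm continue in any fixed way that respects its memory bound. Let $M_i$ be the set it holds at the start of phase $i$. This set is determined by $C_1,\dots,C_{i-1}$. Therefore

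$$\Pr[M_i\cap C_i\ne\varnothing\text{ for some }i]\le\frac{ms\kappa}{n-k}\le\frac{2ks}{n}.$$

Suppose that this event does not occur. For any set $S$ held in phase $i$, the set $S\cap C_i$ lies within the half of that phase. Thus $g_i(S)\le\lambda\ln\mu=\Delta-\lambda$. For $i<m$, the second argument of $\Phi$ in $f_i(S)$ is at least $\Delta$, so $f_i(S)=g_i(S)$. For $i=m$ this equality holds by definition. Hence $f(S)=f^{(i)}(S)$, and the real execution coincides with the auxiliary one. Its output has value at most $(m-1)\Delta+g_m(S)\le m\Delta$.

In all cases $f\le g_1\le\kappa$. The outcome of the shuffle is independent of the classes, so averaging gives

$$\mathbb E f(S)\le\eta\,\mathbb E f(OPT)+m\Delta+2\kappa ks/n.$$

By (3), some choice of classes has ratio at most $\eta+8m\Delta/\kappa+16ks/n$. ∎

### A.4 Proof of Theorem 4.4

Consider any collection of at most $2^b$ outcomes. Together they contain at most $p2^b$ orders.

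First let $Z=\mathcal N$, omitting one element if $N$ is odd. There are at most $2p2^b$ halves. Moreover, $ks/n=O(1/k)$ when the constant $C$ is large enough. Proposition 4.3 gives $R(b)=O((b+1)/k)$.

Now suppose $b\le\frac12\log\log N$. Start with disjoint sets $X,Y$ whose common size is the largest power of two not exceeding $N/2$. Process the orders one at a time. In each, scan until exactly half of one of the two sets has appeared. Keep that half, together with equally many unseen elements of the other set.

At the end, in every order, one of $X,Y$ entirely precedes the other. Thus the only halves of $Z=X\cup Y$ are $X$ and $Y$. Its size satisfies

$$n\ge N/2^{\,p2^b+1}\ge N/2^{\,p\sqrt{\log N}+1}\ge N^{1-\delta/2}$$

for large $C$. Again $ks/n=O(1/k)$, and Proposition 4.3 with $\mu=2$ gives $R(b)=O(1/k)$.

Finally, let a shuffle have entropy $H$, and put $b=2H/\alpha$. At most $2^b$ outcomes have probability at least $2^{-b}$. By Markov's inequality, the others have total probability at most $\alpha/2$. Apply the two preceding arguments with $\eta=\alpha/2$. If ratio $\alpha$ is attainable and $k$ is large, the first gives $b=\Omega(k)$ and the second gives $b>\frac12\log\log N$. ∎

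### A.5 Proof of Theorem 4.5

Choose a constant $\lambda\ge2$ with $1-1/\lambda>\gamma$. Let $\beta=\alpha/16$, $\Delta=3\lambda\ln N$ and $d=\Delta/\beta$. We may assume that the algorithm queries its output and never repeats a query. Suppose that its queries fit into at most $\beta k/\Delta$ batches of $\lfloor N/(4d)\rfloor$ queries each. This allows $\Omega(Nk/\ln^2N)$ queries, and at most $N^2$.

**The adversary.** Maintain a list of affine functions, initially containing only the constant $k$. In batch $u\ge1$, answer a query $Q$ with

$$\beta|Q|-\lambda\ln\Big(\exp\big(-(u\Delta+\beta|Q|)/\lambda\big)+\sum_{\varphi\text{ listed}}\exp(-\varphi(Q)/\lambda)\Big).\tag{4}$$

At the end of the batch, regard each of its queries of size at most $2k/\beta$ as a zero-dimensional subcube of $\{0,1\}^N$. While two of these subcubes have Hamming distance less than $d$, replace them by the smallest subcube containing both. A merge increases the total dimension by less than $d$. Each resulting subcube $\{S:B^-\subseteq S\subseteq B^+\}$ therefore has dimension at most $N/4$, and $|B^+|\le2k/\beta+N/4\le N/2$. For each of them, add to the list

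$$\varphi(S)=u\Delta+\beta|S|+\beta|B^-\setminus S|+|S\setminus B^+|.$$

Its coefficients lie in $[0,2]$.

**Consistency.** Let $G$ be the function of Lemma 4.1 for the final list, and let $F(S)=\beta|S|+G(S)$. Consider a query $Q$ of batch $u$.

- If $|Q|\le2k/\beta$, the function of its own subcube reproduces the first exponential in (4). Every other function from batch $u$ or later is larger at $Q$ by at least $\Delta$.
- If $|Q|>2k/\beta$, all functions from batch $u$ or later, and also $u\Delta+\beta|Q|$, are at least $2k\ge k+\Delta$.

In both cases, the sum in (4) and the sum defining $G(Q)$ agree within a factor $1+N^2\exp(-\Delta/\lambda)=1+1/N$.

Define $f$ by (4) on queried sets and by $F$ elsewhere. Then $|f-F|\le\lambda/N$. Every marginal of $F$ is at least $\beta$, so each increment $f(S\mid L)$ is within a factor $1\pm2\lambda/(\beta N)$ of $F(S\mid L)$. For large $C$, it follows that $f$ is monotone and $\gamma$-weakly submodular. It is nonnegative because $F\ge\Delta-\lambda\ln(N^2+1)\ge\lambda/N$.

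**The gap.** By (4), the output has value at most $3\beta k$. For a uniformly random $k$-set $O$, Hoeffding's inequality gives $\Pr[|O\setminus B^+|<k/4]\le\exp(-k/8)$ for each subcube. For large $C$, some $O$ avoids all these events. Then

$$f(O)\ge k/4-\lambda\ln(N^2+1)-\lambda/N\ge k/5.$$

The ratio is at most $15\beta<\alpha$. ∎

### A.6 Proof of Lemma 5.2

We begin with two properties of every path in the tree.

First, before the last selection we have $f(S)<t\tau$, and a selection at tier $j$ gains at least $2^j\tau$. Therefore

$$\sum_{\text{positive answers}}2^{\text{tier}}\le2t.\tag{5}$$

Second, if $j<J$ and $y\in W_j(i)$, then $n_j\le i-y<3n_j$. For $j=J$ we have $i-y=0$. Since $n_{j-1}=4n_j$, each slot passes through the windows in decreasing order of tier. Consequently,

$$\text{every cell covered by a question of tier }j\text{ has rank at least }j.\tag{6}$$

Now let the slots be independent and uniform. When the tree asks about $e$, all earlier answers about $e$ were negative, because $e\notin S$. Conditioned on the history, $x_e$ is uniform among the slots of its unopened cells. A question opening $c$ cells thus has a positive answer with probability at least $c/T$. By (5),

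$$\mathbb E[A]\le2t.$$

Let $q$ be the probability of success, and let $A'$ be the number of cells of rank $J$ divided by $T$. A positive answer at tier $J$ ends the execution successfully. The same argument therefore gives $\mathbb E[A']\le q$.

We claim that an unsuccessful execution with $A'<1/3$ has $A>4t$. If some element has $f(e\mid S_i)\ge t\tau$ with $i<T$, then step $i+1$ opens a cell of rank $J$. This happens for fewer than $T/3$ values of $i$. Since $2t^2\le T/8$, there are at least $T/2$ steps $i\in[2t^2,T-1]$ at which all gains are below $t\tau$. At each of them, $f(S_i)<t\tau\le f(OPT)/2$, so

$$\sum_{o\in OPT}f(o\mid S_i)\ge\gamma\big(f(OPT)-f(S_i)\big)\ge40k\tau.$$

The sum over these steps is at least $20k\tau T$. The terms smaller than $\tau$ contribute at most $k\tau T$. Every other term has a unique $j<J$ with $2^j\tau\le f(o\mid S_i)<2^{j+1}\tau$, and there are two cases.

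*Case 1: $\ell_{a_j(i)}(o)<r$.* By the definition of levels, the level of $o$ increases at some step in $(a_j(i),i]\subseteq(i-3n_j,i]$. It increases at most $r$ times in total. For fixed $o$ and $j$, this case therefore occurs at most $3rn_j$ times. Its total contribution is at most

$$k\sum_j3rn_j2^{j+1}\tau\le12krt^2\tau\le k\tau T.$$

*Case 2: $\ell_{a_j(i)}(o)=r$.* Since $\rho_r=1$, the pair $(o,j)$ is eligible. Line 2 ended with solution $S_i$, so the tree has asked whether $x_o\in W_j(i)$. Spread a charge of $2^{j+1}\tau$ evenly over the $n_j$ cells of this question. A slot belongs to $W_j(i)$ for at most $n_j$ values of $i$, so a cell receives at most $2^{j+1}\tau$ from tier $j$. By (6), it receives at most $4\cdot2^{\text{rank}}\tau$ altogether. This case contributes at most $4\tau TA$.

We obtain $20k\le2k+4A$, so $A>4k\ge4t$, as claimed. Markov's inequality now gives

$$1-q\le\Pr[A'\ge1/3]+\Pr[A>4t]\le3q+1/2.$$

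Thus $q\ge1/8$. Since $\Pr[A>32t]\le1/16$, the lemma follows. ∎

### A.7 Proof of Lemma 5.3

Give a question of tier $j$ the weight $w_j$. A cell is covered by at most one question of each tier. By (6), the questions leading to a good leaf satisfy

$$\sum_{\text{questions}}2^jw_j\le2A\le64t.\tag{7}$$

Also $\Lambda\ge4$ and $\log(1/w_j)=\Lambda+2j\le2^j\Lambda$. By (5), the weights of the positively answered questions have product at least $2^{-2t\Lambda}$.

**There are few good leaves.** Walk down the tree, answering each question positively with probability equal to its weight. Since $1-w\ge2^{-2w}$ for $w\le1/2$, the walk reaches each good leaf with probability at least $2^{-2t\Lambda-128t}\ge2^{-34t\Lambda}$. Hence there are at most $2^{34t\Lambda}$ good leaves.

**Each good leaf keeps almost all of its probability.** Fix a good leaf. A positive answer to a question of weight $w$ means exactly that $\log(1/w)$ leading bits of one slot have prescribed values. Let $Y$ indicate that all positive answers on the path hold. It prescribes at most $2t\Lambda$ bits.

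Any two windows are nested or disjoint. Among the negatively answered questions about each element, retain those with maximal windows. Let $E_1,\dots,E_n$ be the indicators of positive answers to all retained questions. The indicator of the leaf is $Y\prod_{u=1}^n(1-E_u)$.

For $U\subseteq\{1,\dots,n\}$, put $E_U=\prod_{u\in U}E_u$, and let $w(U)$ be the product of the corresponding weights. Either $E_U$ is identically zero, or it prescribes exactly $\log(1/w(U))$ bits. Define

$$\mathcal U=\{U:w(U)\ge2^{-D}\},\qquad \partial\mathcal U=\{U\notin\mathcal U:\ U\setminus\{\max U\}\in\mathcal U\}.$$

Every set outside $\mathcal U$ has a unique initial segment in $\partial\mathcal U$. Grouping the terms of the expanded product by this segment gives

$$\prod_u(1-E_u)=\sum_{U\in\mathcal U}(-1)^{|U|}E_U+\sum_{U\in\partial\mathcal U}(-1)^{|U|}E_U\prod_{u>\max U}(1-E_u).$$

Thus the indicator of the leaf lies between $P-V$ and $P+V$, where

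$$P=\sum_{U\in\mathcal U}(-1)^{|U|}YE_U,\qquad V=\sum_{U\in\partial\mathcal U}E_U.$$

We have $w_j^{-1/\Lambda}=2^{1+2j/\Lambda}\le2^{j+1}$. Under uniform slots, (7) therefore yields

$$\mathbb E[V]\le2^{-D/\Lambda}\sum_Uw(U)^{1-1/\Lambda}\le2^{-90t\Lambda}\exp(128t)\le2^{-43t\Lambda}.$$

Every $U\in\mathcal U\cup\partial\mathcal U$ has $w(U)\ge2^{-D}/T\ge2^{-D-t\Lambda}$. Since $\sum_Uw(U)\le\exp(64t)$, there are at most $2^{2D}$ such sets. Each nonzero term of $P-V$ prescribes at most $D+3t\Lambda\le2D$ bits, so its expectation changes by at most $2^{-3D}$ under our shuffle. The probability of the leaf consequently decreases by at most

$$2\cdot2^{-43t\Lambda}+2^{-D}\le3\cdot2^{-43t\Lambda}.$$

Summing over good leaves gives a total decrease of at most $3\cdot2^{-9t\Lambda}<1/32$. ∎

### A.8 Proof of Lemma 5.4

No element is stored at level $0$. By Markov's inequality, with probability at least $3/4$, at most $4N^{1/r}$ elements have $h_e\le\rho_1$. This bounds the number stored at level $1$.

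Suppose that $e$ is stored at level $l\ge2$. Consider the completed step $i$ at which it first reached this level. For some $j<J$, it belongs to

$$P_{i,j,l}=\{e:\ f(e\mid S_i)\ge2^j\tau,\ \ \ell_{a_j(i)}(e)=l-1\}.$$

The tree has asked about every member of this set with $h_e\le\rho_{l-1}$. On a path to a good leaf it asks about at most $TA\le32tT$ elements.

The set $P_{i,j,l}$ is determined by $i,j,l$ and the list of selected elements with their selection steps. It therefore has one of at most $(NT+1)^t\,Ttr$ descriptions, and the set associated with each description does not depend on $h$.

Let $Q=c\,tT\log(2N)$ for a large absolute constant $c\ge32$, and fix a description. Condition on which of its members have $h_e\le\rho_l$, and suppose that there are more than $2N^{1/r}Q$ of them. The number with $h_e\le\rho_{l-1}$ is then binomial with mean greater than $2Q$. By the Chernoff bound, it is at most $Q$ with probability at most $\exp(-Q/4)$. For large $c$, the probability that this happens for any description is at most $1/4$.

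Hence, with probability at least $1/2$, every execution ending at a good leaf stores at most

$$4N^{1/r}+TJr\cdot2N^{1/r}Q=O(r^3t^6N^{1/r}\log N)$$

elements. ∎

### A.9 Proofs of Theorems 5.5 and 1.1

At most $1+\log t$ instances exist at a time, which gives the memory bound in Theorem 5.5. For the ratio, assume $f(OPT)>0$, and let $\tau^*$ be the power of two with

$$\frac{\gamma f(OPT)}{160k}<\tau^*\le\frac{\gamma f(OPT)}{80k}.$$

Weak submodularity at $\varnothing$ shows that the final value of $m$ is at least $\gamma f(OPT)/k\ge\tau^*$. If $m>t\tau^*$, the best singleton suffices.

Otherwise, the instance for $\tau^*$ is created at some point and never leaves the maintained range. Every element arriving before its creation has singleton value below $\tau^*$. An instance running from the beginning would have kept $S=\varnothing$, assigned those elements level $0$, and stored none of them. The late start thus changes nothing. By Theorem 5.1, the expected output is at least

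$$t\tau^*/64\ge2^{-14}\gamma t f(OPT)/k.$$

This proves Theorem 5.5.

For Theorem 1.1, the upper bounds on $R(b)$ are Theorem 4.4 and the trivial bound $R(b)\le1$. The best singleton always gives $R(b)\ge\gamma/k$.

Finally, suppose $b\ge C\log\log N$. Let $r$ be the smallest power of two that is at least $2/\delta$. Let $t$ be the largest power of two not exceeding $\min\{k,c'b\}$, where $c'>0$ is a sufficiently small constant depending on $r$. For large $C$, such a $t\ge1$ exists, the seed in Theorem 5.5 has at most $b$ bits, and the memory is $O(k^7N^{\delta/2}\log N)\le N^\delta$. Its ratio is $\Omega(\min\{1,b/k\})$. ∎
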